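\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\excess}{\mathtt{excess}}

\title{Agnostic Learning under Targeted Poisoning:\\
The Optimal Rate from Two Telescoping Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who knows the test example replaces an $\eta$ fraction of a
learner's training sample. Chornomaz, Koren, Moran, and Waknine (NeurIPS 2025)
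proved that for a class of VC dimension $d$, the best excess error of a
randomized learner is $\widetilde\Theta(\sqrt{d\eta})$. We give short proofs of
both bounds, whose only external ingredient is the Sauer--Shelah lemma. The upper
bound follows from one counting inequality for near-optimal hypotheses, without
$\varepsilon$-covers, the exponential mechanism, or concentration inequalities.
The lower bound follows from one integration by parts, applied directly to the
adversary who edits the sample. The logarithmic factor in their upper bound is
replaced by its square root, and the lower bound
$\frac1{16}\min\{\sqrt{d\eta},1\}$ holds at every sample size.
\end{abstract}

\section{Introduction}

Consider a spam filter that is retrained on its users' reports. An attacker who
wants one particular message delivered can file false reports chosen with that
message in mind. The filter may remain accurate on almost all mail and still fail
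on the one message that matters to the attacker.

An ordinary generalization bound says nothing about this failure, because the
training data now depend on the test point. The model of instance-targeted
poisoning measures the cost of this dependence.

\subsection{Main Results}

We use the model studied by \citet{GKM21} and \citet{HKMMM22}. It has a sample
size $n$ and a budget $\eta\in(0,1)$. Formal definitions are in
Section~\ref{sec:prelim}.

\begin{framed}
\centerline{\bf The Targeted Poisoning Game}
\begin{enumerate}
\item A sample $S$ of size $n$ and a test example $(x,y)$ are drawn independently
from an unknown distribution $\D$.
\item Knowing both, the adversary rewrites at most $\eta n$ entries of $S$.
\item From the rewritten sample, the learner produces a hypothesis $h$. It loses
if $h(x)\neq y$.
\end{enumerate}
\end{framed}

The \emph{excess error} is the probability of losing minus the least error on $\D$
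in a given class $\cH$. \citet{HKMMM22} showed that deterministic learners cannot
keep it small. \citet{CKMW25} showed that randomized learners can, and found the
rate.

\begin{theorem}[Main Result; \citealp{CKMW25}]\label{thm:main}
Let $\cH$ have VC dimension $d$ and let $\eta\in(0,1)$.
\begin{itemize}
\item (Upper Bound) Some randomized learner has excess error
$\widetilde O(\sqrt{d\eta})$ on every distribution, for all $n\ge1/\eta$.
\item (Lower Bound) For each learner and each $n\ge 1$, some distribution forces
excess error $\widetilde\Omega(\min\{\sqrt{d\eta},1\})$.
\end{itemize}
Hence the optimal excess error for $n\geq 1/\eta$ is
$\widetilde\Theta(\min\{\sqrt{d\eta},1\})$.
\end{theorem}

Our contribution is a simpler proof of this theorem, in the explicit form of
Theorem~\ref{thm:quant}.

The original upper bound first treats finite classes, using the accuracy and the
stability of the exponential mechanism together with uniform convergence. It then
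splits the sample and invokes a theorem on random $\varepsilon$-covers. Here a
single counting inequality and an exchange of two examples replace all of these
steps. The learner is proper.

The original lower bound is proved for an auxiliary adversary who perturbs the
distribution. A coupling and a Chernoff bound transfer it to the actual game when
$n$ is large. Smaller $n$ are handled by quoting the agnostic PAC lower bound, at
a logarithmic loss. We work in the actual game throughout and lose no logarithm.

\subsubsection{Poisoned Learning Curves}

Our random hard distribution depends neither on the learner nor on $n$. A second
result of \citet{CKMW25} therefore follows at once.

\begin{theorem}[Poisoned Learning Curves]\label{thm:curves}
Let $\cH$ have VC dimension $d\geq 1$ and let $\eta\in(0,1)$. For each learner
there is one distribution on which its excess error is at least
$\frac1{16}\min\{\sqrt{d\eta},1\}$ for infinitely many $n$.
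\end{theorem}

\subsection*{Organization}
Section~\ref{sec:overview} explains the two ideas, and Section~\ref{sec:related}
credits their antecedents. Sections~\ref{sec:prelim} and~\ref{sec:proofs} contain
the definitions and the complete proofs, and can be read on their own.

\section{Technical Overview}\label{sec:overview}

\subsection{Lower Bound}

\paragraph{Advantage Is Slope.}
As in \citet{CKMW25}, we place coins with independent random biases on $d$
shattered points. We take each bias to be $\frac12+v$, with $v$ uniform in
$[-a,a]$ and $a$ of order $\sqrt{d\eta}$. Let $G(v)$ be the probability that a
predictor trained on clean data answers $1$ on a given coin. Integration by parts
shows that its average advantage over random guessing is $\Ex[(a^2-v^2)G'(v)]$.

\paragraph{Slope Is Vulnerability.}
Consider the largest and the smallest probability of answering $1$ that the
adversary can produce with $r$ edits. We average these over radii $r$ below the
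budget. The effect of one edit on the average is a telescoping sum. Consequently
the slope of the averaged predictor is at most $O(1/(d\eta))$ times the damage that
the adversary can do. Since $a^2$ is a small multiple of $d\eta$, the damage cancels
the advantage. On average the learner is no better than a random guess, while the
best hypothesis is better by $a/2$.

\subsection{Upper Bound}

\paragraph{One Random Index.}
The learner draws a random $j<k$ and picks $j$ random sample points. It lists the
labelings of these points by hypotheses whose empirical error is within about
$8j\eta$ of the minimum. It then outputs a representative of a uniformly random
labeling. The index $j$ thus sets both the number of points and the tolerance.

\paragraph{One Count.}
Let $N_j$ count the labelings of $j$ points at tolerance $8j\eta$ on the clean
sample, and regard the test point as point number $j+1$. If the first $j$ points
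escape poisoning, the adversary has two options. It can bring new labelings into
the list, or it can change what a representative says at the test point. Both
require $N_{j+1}$ to exceed $N_j$, and together they gain at most
$\log_2(N_{j+1}/N_j)$. These gains telescope to $\log_2N_k$. The excess error is
therefore $O(k\eta+\frac dk\log\frac{ek}d)$, and it remains to choose $k$.

\section{Related Work}\label{sec:related}

\citet{GKM21} used subsampling to learn under a vanishing poisoning rate, and
\citet{HKMMM22} found the rate $\Theta(d\eta)$ in the realizable case. The closest
work is that of \citet{CKMW25}. From it we keep the $d$ independently biased coins
and the principle that an accurate learner must be sensitive to the bias. We also
keep the use of representatives on a subsample small enough to miss the poison.
Their black-box conversion from private to public randomness applies to our
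learner as well.

\citet{DF20} had earlier combined a random cover with the exponential mechanism to
obtain uniformly stable predictions. Their Theorem~1, with accuracy $\alpha$ and
stability $\alpha/(\eta n)$, already yields the order
$\sqrt{d\eta\log(e/(d\eta))}$ of our upper bound. So the novelty of that bound lies
in the learner and the proof. Their argument also rests on the $\varepsilon$-net
theorem, the exponential mechanism and uniform convergence.

Several devices in our upper bound are known. \citet{BGH23} choose a random
hypothesis below a random error threshold to learn finite classes replicably.
\citet{QX26} sandwich perturbed level sets of the empirical error between clean
ones, and limit their growth by the Sauer--Shelah lemma. They obtain multiplicative
leave-one-out bounds when all unlabeled points are known. Bounding the error on
the next point by a telescoping logarithm appears in \citet{HKS94}. Exchanging the
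test example with a training example is the standard stability argument
\citep{BE02}.

In the lower bound, the integration by parts is the one behind the fingerprinting
lemma \citep{DSSUV15,BSU17}. The derivative is computed as in the Margulis--Russo
formula, and the case with no corruptions is the usual Cram\'er--Rao computation.

To our knowledge, two steps are new in this problem. One ties the tolerance to the
subsample size, so that one count controls both. The other averages the
adversary's extreme responses over the radius.

\section{Preliminaries}\label{sec:prelim}

Let $\cH\subseteq\{0,1\}^\X$ and $\Z=\X\times\{0,1\}$. A set of points is
\emph{shattered} if $\cH$ realizes all of its labelings. The VC dimension $d$ is
the largest size of a shattered set. We assume $1\le d<\infty$, since a class with
$d=0$ has a single member and there is nothing to prove.

For a sample $S=(z_1,\dots,z_n)$ with $z_i=(x_i,y_i)$, let $L_S(h)$ be the fraction
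of indices with $h(x_i)\ne y_i$. For a distribution $\D$ on $\Z$, let
$L_\D(h)=\Pr_{(x,y)\sim\D}[h(x)\neq y]$. We write $S^{i\gets z}$ for $S$ with its
$i$th entry replaced by $z$. The ball $B_r(S)\subseteq\Z^n$ consists of the samples
that differ from $S$ in at most $r$ positions.

A randomized learner $\A$ maps each sample to a random function $\X\to\{0,1\}$. It
is \emph{proper} if this function always lies in $\cH$. For $z=(x,y)$, put
$\err_\A(S,z)=\Pr[\A(S)(x)\ne y]$, where the probability is over the learner's
randomness. We make the customary measurability assumptions, which hold
automatically when $\X$ is countable.

\begin{definition}[Adversarial loss and excess error]
With $b=\lfloor\eta n\rfloor$, define
\[
L_{\D,\eta}(\A,n)=\Ex_{S\sim\D^n,\,z\sim\D}\ \sup_{S'\in B_b(S)}\err_\A(S',z),
\qquad
\excess_{\D,\eta}(\A,n)=L_{\D,\eta}(\A,n)-\inf_{h\in\cH}L_\D(h).
\]
\end{definition}

These are the quantities of \citet{CKMW25}. The following lemma is the only result
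that we quote.

\begin{lemma}[Sauer--Shelah; \citealp{Sauer72,Shelah72}]\label{lem:sauer}
For $k\ge d$, the class $\cH$ realizes at most $(ek/d)^d$ labelings of any sequence
of $k$ points.
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{theorem}[Main result, quantitative version]\label{thm:quant}
Let $\cH$ have VC dimension $d\ge1$ and let $\eta\in(0,1)$.
\begin{enumerate}
\item If $d\eta\le1$, there is a proper randomized learner $\A$ such that, for all
$\D$ and all $n\ge1/\eta$,
\[
\excess_{\D,\eta}(\A,n)\le7\sqrt{d\eta\,\ln\frac e{d\eta}}.
\]
\item For every randomized learner $\A$ and every $n\ge1$, there is a distribution
$\D$ with
\[
\excess_{\D,\eta}(\A,n)\ge\frac1{16}\min\{\sqrt{d\eta},1\}.
\]
\end{enumerate}
\end{theorem}

This implies Theorem~\ref{thm:main}, whose upper bound is trivial for $d\eta>1$.
It also implies the explicit bounds $36\sqrt{d\eta}\log\frac e{d\eta}$ and
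$\sqrt{d\eta}/36$ of \citet{CKMW25}, on their full ranges of parameters.

\subsubsection{Upper bound}

For $t\ge0$, define the nonempty level set
\[
\cH(S,t)=\Big\{h\in\cH:\ L_S(h)\le\min_{h'\in\cH}L_S(h')+t\Big\}.
\]
For each nonempty $\cG\subseteq\cH$ and each finite sequence $T$ of points, fix a
set $\cG_T\subseteq\cG$ containing exactly one hypothesis for each labeling of $T$
that $\cG$ realizes. If $T$ is empty, then $|\cG_T|=1$. The learner has an integer
parameter $k\geq d$.

\begin{framed}
\centerline{\bf The Learner $\A$, on Input $S'\in\Z^n$}
\begin{enumerate}
\item Draw $j$ uniformly from $\{0,\dots,k-1\}$.
\item Draw $j$ positions independently and uniformly from $[n]$. Let $T$ be the
sequence of unlabeled points of $S'$ at these positions.
\item Output a uniformly random member of $\cH\big(S',(8j+4)\eta\big)_T$.
\end{enumerate}
\end{framed}

We first analyze $\A$ on a fixed sample, with the test example taken from the
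sample itself.

\begin{proposition}\label{prop:count}
Let $S=(z_1,\dots,z_n)$, and let each of $S^1,\dots,S^n\in\Z^n$ differ from $S$ in
at most $2\eta n$ positions. Then
\[
\frac1n\sum_{i=1}^n\err_\A(S^i,z_i)\le\min_{h\in\cH}L_S(h)+\varepsilon_k,
\qquad\text{where }\ \varepsilon_k=5\eta(k-1)+\frac dk\log_2\frac{ek}d.
\]
\end{proposition}

\begin{proof}
Write $L^\star=\min_{h\in\cH}L_S(h)$ and $\cH_j=\cH(S,8j\eta)$. Passing from $S$ to
$S^i$ changes each empirical error, and hence their minimum, by at most $2\eta$.
Therefore
\begin{equation}\label{eq:sandwich}
\cH_j\subseteq\cH\big(S^i,(8j+4)\eta\big)\subseteq\cH_{j+1}
\qquad\text{for all $i$ and $j$.}
\end{equation}
Draw $i_1,\dots,i_k$ independently and uniformly from $[n]$. For $0\le j\le k$,
define from the clean sample
\[
T_j=(x_{i_1},\dots,x_{i_j}),\qquad R_j=(\cH_j)_{T_j},\qquad N_j=|R_j|.
\]
Both $\cH_j$ and $T_j$ grow with $j$. Together with Lemma~\ref{lem:sauer}, this
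gives $1=N_0\le\dots\le N_k\le(ek/d)^d$.

Fix the learner's choice of $j$. Use $i_1,\dots,i_j$ as its random positions, and
use $i=i_{j+1}$ as the independent uniform test index. Given $i$, each of the $j$
positions is one where $S^i$ differs from $S$ with probability at most $2\eta$. So,
except with probability at most $2j\eta$, the learner on input $S^i$ outputs a
uniform member of
\[
R'=\cH\big(S^i,(8j+4)\eta\big)_{T_j}.
\]
Let $p$ and $p'$ be the fractions of $R_j$ and of $R'$, respectively, that
misclassify $z_i$. The learner's error probability is at most $2j\eta+\Ex p'$. Since
$R_j\subseteq\cH_j$ is independent of $i$, we also have $\Ex p\le L^\star+8j\eta$.

Now take the members of $R'$ that are wrong on $z_i$, together with the members of
$R_j$ that are right on $z_i$. By \eqref{eq:sandwich}, they all lie in $\cH_{j+1}$.
They label $T_{j+1}$ in distinct ways: two from the same group differ on $T_j$, and
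two from different groups differ at $x_i$. Hence
\begin{equation}\label{eq:count}
p'\,|R'|+(1-p)N_j\le N_{j+1}.
\end{equation}
By \eqref{eq:sandwich} again, $|R'|\ge N_j$. Dividing \eqref{eq:count} by $N_j$ and
using $p'-p\le 1$, we get
\[
p'-p\le\min\Big\{\frac{N_{j+1}}{N_j}-1,\ 1\Big\}\le\log_2\frac{N_{j+1}}{N_j},
\]
where the last step uses $t-1\le\log_2t$ for $1\le t\le2$. Thus, given $j$, the
error probability is at most
\[
L^\star+10j\eta+\Ex\log_2N_{j+1}-\Ex\log_2N_j.
\]
The average over $j=0,\dots,k-1$ is
$L^\star+5\eta(k-1)+\frac1k\Ex\log_2N_k\le L^\star+\varepsilon_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}, part 1]
Let $S\sim\D^n$ and $z\sim\D$ be independent. For each $i$, the pair
$(S^{i\gets z},z_i)$ has the same law as $(S,z)$, and
$B_b(S^{i\gets z})\subseteq B_{b+1}(S)$. Since $n\ge1/\eta$, we have
$b+1\le2\eta n$. Proposition~\ref{prop:count} now gives
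\[
L_{\D,\eta}(\A,n)
\le\Ex_S\,\frac1n\sum_{i=1}^n\sup_{S'\in B_{b+1}(S)}\err_\A(S',z_i)
\le\Ex_S\min_{h\in\cH}L_S(h)+\varepsilon_k
\le\inf_{h\in\cH}L_\D(h)+\varepsilon_k.
\]
Put $\ell=\ln\frac e{d\eta}\ge1$ and $\kappa=\sqrt{d\ell/\eta}\ge d$, and choose
$k=\lceil\kappa\rceil$. We have
$\ln(e\kappa/d)=\frac12(1+\ell+\ln\ell)\le\ell$, and $\ln(et)/t$ decreases for
$t\ge1$. Hence
\[
\varepsilon_k\le5\eta\kappa+\frac{d\ell}{\kappa\ln2}
=\Big(5+\frac1{\ln2}\Big)\sqrt{d\eta\ell}\le7\sqrt{d\eta\ell}.\qedhere
\]
\end{proof}

\subsubsection{Lower bound}

Fix a shattered set $\{c_1,\dots,c_d\}$ and put $a=\frac14\min\{\sqrt{d\eta},1\}$.
Draw $u$ uniformly from $[-a,a]^d$, and define the distribution $\D_u$ by
\[
\D_u(c_i,1)=\frac{1/2+u_i}d,\qquad\D_u(c_i,0)=\frac{1/2-u_i}d\qquad(i\in[d]).
\]
Part 2 of Theorem~\ref{thm:quant} follows from the next lemma, by choosing a $u$
whose excess error is at least the average.

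\begin{lemma}\label{lem:lower}
For every learner $\A$, the average $\Ex_u\,\excess_{\D_u,\eta}(\A,n)$ is at least
$a/2$ if $n\ge1/\eta$, and at least $a/4$ if $n<1/\eta$.
\end{lemma}

\begin{proof}
By shattering, $\inf_{h\in\cH}L_{\D_u}(h)=\frac1d\sum_i(\frac12-|u_i|)$, which has
mean $\frac12-\frac a2$. Condition on the test point being $c=c_i$, and on all
coordinates of $u$ other than $v=u_i$. Then $v$ is still uniform in $[-a,a]$. Let
$\Lambda(v)$ be the resulting adversarial loss. It suffices to show that
$\Ex_v\Lambda(v)$ is at least $\frac12$ if $n\ge1/\eta$, and at least
$\frac12-\frac a4$ otherwise.

Let $f(S)=\Pr[\A(S)(c)=1]$. For integers $r\ge0$, define
\[
f_r(S)=\sup_{S'\in B_r(S)}f(S'),\qquad f_{-r}(S)=\inf_{S'\in B_r(S)}f(S').
\]
Then $f_0=f$, and $f_r$ is nondecreasing in $r\in\mathbb Z$. The triangle inequality
for Hamming distance gives
\begin{equation}\label{eq:shift}
f_{r-1}(S)\le f_r(S')\le f_{r+1}(S)
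\qquad\text{for all $S'\in B_1(S)$ and $r\in\mathbb Z$.}
\end{equation}

Let $g$ be any function of the sample with $f_{-b}\le g\le f_b$. With $S\sim\D_u^n$,
put
\[
G(v)=\Ex_S\,g(S),\qquad\Delta(v)=\Ex_S[f_b(S)-f_{-b}(S)]\ge0.
\]
Both are polynomials in $v$. The test label is $1$ with probability $\frac12+v$,
and $\frac12\pm v\ge\frac14$, so
\begin{align*}
\Lambda(v)&=(\tfrac12+v)\,\Ex_S[1-f_{-b}]+(\tfrac12-v)\,\Ex_S[f_b]\\
&=\tfrac12+v-2vG(v)+(\tfrac12+v)\,\Ex_S[g-f_{-b}]+(\tfrac12-v)\,\Ex_S[f_b-g]\\
&\ge\tfrac12+v-2vG(v)+\tfrac14\Delta(v).
\end{align*}
Integration by parts gives
$\int_{-a}^a2vG(v)\,dv=\int_{-a}^a(a^2-v^2)G'(v)\,dv$. Therefore
\begin{equation}\label{eq:parts}
\Ex_v\Lambda(v)\ge\tfrac12+\Ex_v\big[\tfrac14\Delta(v)-(a^2-v^2)G'(v)\big].
\end{equation}
It remains to choose $g$ and bound the derivative of
$G(v)=\sum_Sg(S)\prod_{t=1}^n\D_u(z_t)$.

\medskip\noindent\emph{Case $n\ge1/\eta$.}
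Here $b\geq1$, so $b\ge\eta n/2$. Take the average of $b$ terms
\[
g=\frac1b\big(f_{1-b}+f_{3-b}+\dots+f_{b-1}\big).
\]
For $S',S''\in B_1(S)$, inequality \eqref{eq:shift} gives
$f_r(S')-f_r(S'')\le f_{r+1}(S)-f_{r-1}(S)$. These bounds telescope to
$g(S')-g(S'')\le\frac1b\big(f_b(S)-f_{-b}(S)\big)$. By the product rule,
\[
G'(v)=\frac1d\sum_{t=1}^n\Ex_S\big[g(S^{t\gets(c,1)})-g(S^{t\gets(c,0)})\big]
\le\frac n{db}\,\Delta(v)\le\frac2{d\eta}\,\Delta(v).
\]
Since $0\le a^2-v^2\le d\eta/16$, the bracket in \eqref{eq:parts} is nonnegative.
Thus $\Ex_v\Lambda(v)\ge\frac12$.

\medskip\noindent\emph{Case $n<1/\eta$.}
Here $b=0$, so $g=f$ and $\Delta=0$. Let
$W=\sum_{t=1}^n\frac{\partial}{\partial v}\ln\D_u(z_t)$. Its $n$ terms are
independent, and each has mean $0$ and variance
$\frac1{d(1/4-v^2)}\le\frac{16}{3d}$. By the product rule and Cauchy--Schwarz,
\[
G'(v)=\Ex_S[fW]=\Ex_S\big[(f-\tfrac12)W\big]
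\le\frac12\sqrt{\frac{16n}{3d}}\le\frac2{\sqrt{3d\eta}}\le\frac1{3a}.
\]
Since $\Ex_v[a^2-v^2]=\frac23a^2$, inequality \eqref{eq:parts} gives
$\Ex_v\Lambda(v)\ge\frac12-\frac{2a}9\ge\frac12-\frac a4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curves}}

The law of $u$ does not depend on $n$, and excess errors are at most $1$. The
reverse Fatou lemma and Lemma~\ref{lem:lower} give
\[
\Ex_u\limsup_{n\to\infty}\excess_{\D_u,\eta}(\A,n)\ge\frac a2.
\]
So for some $u$ the limit superior exceeds
$a/4=\frac1{16}\min\{\sqrt{d\eta},1\}$, and $\D_u$ is the required
distribution.\qed

\end{document}
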